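# Row selection and horizon limits in efficient data-driven predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient data-driven predictive control (eDDPC) computes a basis of the left kernel of a Hankel matrix of depth $d$ and shifts $p$ of the basis vectors along the horizon, where $p$ is the number of outputs. With exact, sufficiently rich data, almost every choice of these vectors gives the same predictor. We ask how much the choice matters when the outputs are noisy. For a stabilizable linear system of order $n$, a choice introduces $N=p(d-1)-n$ non-minimal modes. If their spectral radius $\rho$ exceeds one, we prove a cutoff: for almost every noise direction, as the noise level $\varepsilon$ tends to zero, the largest angle between the true and estimated behaviors jumps from $0$ to $\pi/2$ at the horizon $\log(1/\varepsilon)/\log\rho$. For a uniformly random orthonormal kernel basis, $\rho>1$ has probability at least $1-2^{-\lceil N/2\rceil}$, whatever the system. This constant is sharp for every $N$ and $p$. In contrast, for small noise, the classical minimum-norm choice admits one computable error bound for all horizons. Finally, we give a stable plant that robust eDDPC destabilizes, under arbitrarily small offline noise, when a singular vector is shifted over a logarithmically long horizon.

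*Key words:* Data-driven predictive control, behavioral approach, uncertainty quantification, random matrix polynomials.

## 1 Introduction

Data-driven predictive control replaces a parametric model by a subspace of trajectories estimated from measurements. The usual estimate is the image of a Hankel matrix [2, 3], so the experiment must grow with the prediction horizon. Alsalti, Barkey, Lopez and Müller [1], building on [4], removed this dependence. Their eDDPC scheme computes a basis of the left kernel of a shallow Hankel matrix, appends shifted copies of its first $p$ rows, and predicts with the kernel of the resulting banded matrix. For noisy data, they bound the angles between the estimated and true behaviors and prove practical stability at each fixed horizon. Their bound involves the smallest singular value of the banded matrix, whose dependence on the basis and the horizon is not analyzed. Such angles are also used to compare behaviors [5] and to bound prediction errors [6].

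A kernel has many bases, so taking the first $p$ rows is a choice. How far can one predict with a given choice, and how likely is an unspecified choice to be a good one?

The closest work is by Lee, Jo, Shim, Dörfler and Kim [7]. They show that data-driven autoregressive models can have unstable non-minimal modes, illustrate numerically that predictions then diverge, and prove that minimum-norm models, built output by output, have stable non-minimal modes. Stability of minimum-norm filters is also classical in linear prediction [8] and for orthogonal matrix polynomials [9], and we do not claim it as new. For scalar polynomials with independent, identically distributed coefficients, stability probabilities in low degree are studied in [10], and zero counts and the conditioning of banded Toeplitz matrices in [11]. In our setting, the polynomials are matrix-valued and their law depends on the plant.

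*Contributions:* First, for stabilizable systems and small generic output noise, we determine the horizon at which a choice with an unstable mode fails. Second, and as our main result, we prove a sharp, system-independent bound on the probability that a uniformly random basis has no such mode. We also find the limit law of the growth rate as the depth increases. Third, for the minimum-norm choice and small noise, we replace the bound of [1] by a bound on the largest angle that is independent of the horizon. Finally, we prove for one plant that the choice decides closed-loop stability.

Section 2 collects background material, and Section 3 treats exact data. Section 4 contains the cutoff and the probability bound. Section 5 gives the horizon-independent bound, Section 6 the closed-loop example, and Section 7 concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $s_i(M)$ for the ordered singular values, and $M^\dagger$ for the pseudoinverse. The unit circle is $\mathbb T$, and $\|G\|_{L_2}^2$ is the mean of $\|G(z)\|_F^2$ over $\mathbb T$. A matrix is stable if its eigenvalues lie in the open unit disk. The Hankel matrix $\mathscr H_d(w)$ of $w=(w_0,\dots,w_{T-1})$ has columns $w_{[j,j+d-1]}$, $0\le j\le T-d$. A block row $[\nu_0\ \nu_1\ \cdots]$ is identified with the polynomial $\sum_i\nu_iz^i$ and with its zero-padded sequence in $l^2$. Thus multiplication by $z$ shifts it by one sample.

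## 2 Preliminaries

### 2.1 Subspace perturbations

For subspaces $\mathcal X,\mathcal Y$ of equal dimension, $\operatorname{gap}(\mathcal X,\mathcal Y)$ is the sine of their largest principal angle. We use three standard facts [12].

- **(G1)** The gap equals the norm of the difference of the orthogonal projectors. It also equals the largest distance from a unit vector of either subspace to the other.
- **(G2)** Each orthonormal basis of $\mathcal X$ is within $\sqrt2\operatorname{gap}(\mathcal X,\mathcal Y)$, in spectral norm, of an orthonormal basis of $\mathcal Y$.
- **(G3)** If $M$ has full row rank, then $\operatorname{dist}(v,\ker M)\le\|Mv\|/s_{\min}(M)$.

### 2.2 Behaviors and annihilators

Let $\mathscr B$ be the set of trajectories $w_t=(u_t,y_t)$, $t\ge0$, of an observable linear time-invariant system with $m\ge1$ inputs, $p\ge1$ outputs, order $n$ and lag $\ell$. Let $\mathscr B|_k$ be its restriction to $k$ samples, and let $\mathcal N_k$ be the space of row vectors that annihilate $\mathscr B|_k$. Then $\dim\mathcal N_k=pk-n$ for $k\ge\ell$, and $\mathcal N_{k+1}$ contains both $\mathcal N_k$ and $z\mathcal N_k$.

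There is a polynomial matrix $R_0$, with rows $r_1,\dots,r_p$ of degrees $\ell_i\le\ell$, such that the $z^jr_i$ with $j+\ell_i<k$ form a basis of $\mathcal N_k$ [13]. If the system is stabilizable, then $R_0$ has rank $p$ on $\mathbb T$, and every finite trajectory extends to an element of
$$\mathscr B_2:=\mathscr B\cap l^2=\Big(\bigcup\nolimits_k\mathcal N_k\Big)^\perp.$$

Fix a depth $d\ge\ell+1$ and put
$$N:=\dim\mathcal N_{d-1}=p(d-1)-n.$$
We assume $N\ge1$, since otherwise there are only $p$ rows to choose from.

Let $E$ be the last $p$ columns of the identity matrix of size $(m+p)d$, so that $\nu E$ is the coefficient of the last output in $\nu$. The last input is free given the past, and hence
$$\mathcal N_{d-1}=\{\nu\in\mathcal N_d:\nu E=0\}.\tag{1}$$

### 2.3 The eDDPC predictor

**Assumption 1.** The system is stabilizable. The trajectory $w\in\mathscr B|_T$ is such that $H:=\mathscr H_d(w)$ has rank $r:=md+n$. The measurements are $\widetilde w=w+\varepsilon e$, where $e$ has zero input components and $\|e\|_\infty\le1$.

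Let $\widetilde H=\mathscr H_d(\widetilde w)$, and let $\widehat{\mathcal N}$ be the orthogonal complement of its $r$ leading left singular vectors. Denote the orthogonal projectors onto $\mathcal N_d$ and $\widehat{\mathcal N}$ by $\Pi$ and $\widehat\Pi$. Near $\varepsilon=0$, $\widehat\Pi$ is the spectral projector of $\widetilde H\widetilde H^\top$ for an isolated group of eigenvalues. It is therefore analytic in $\varepsilon$, and $\widehat\Pi=\Pi+O(\varepsilon)$.

Let the rows of $R$ and $\widehat R$ be orthonormal bases of $\mathcal N_d$ and $\widehat{\mathcal N}$.

**Definition 1.** A *selection* is a matrix $S$ with $p$ orthonormal rows in $\mathcal N_d$. It is *admissible* if $SE$ is invertible. Selections $\widehat S$ in $\widehat{\mathcal N}$ are defined in the same way.

For $L\ge d$, define
$$\Gamma_L(\widehat R,\widehat S):=\operatorname{col}(\widehat R,\,z\widehat S,\dots,z^{L-d}\widehat S),\qquad \widehat{\mathscr B}_L:=\ker\Gamma_L(\widehat R,\widehat S).$$
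This is the predictor of [1] when $\widehat S$ consists of the first $p$ rows of $\widehat R$. Our $L$ includes the initial window and corresponds to $L+n$ there.

For an admissible selection, $\Gamma_L$ has full row rank by its block triangular structure. Thus $\ker\Gamma_L(R,S)=\mathscr B|_L$ and $\dim\widehat{\mathscr B}_L=mL+n$. We study the error
$$\vartheta_L:=\operatorname{gap}(\widehat{\mathscr B}_L,\mathscr B|_L).$$
Each sample lies in at most $d$ windows, so for all matrices $X,Y$ with $(m+p)d$ columns,
$$\|\Gamma_L(X,Y)\|\le\sqrt d\,\max\{\|X\|,\|Y\|\}.\tag{2}$$

## 3 Row selection in the nominal case

Let the rows of $Z$ be an orthonormal basis of $\mathcal N_{d-1}$, and complete them by $p$ rows $K$ to an orthonormal basis of $\mathcal N_d$. By (1), $K$ is admissible and has the same row space as $E^\top\Pi$. We call it the *minimum-norm selection*, because its rows have the least norm among elements of $\mathcal N_d$ with the same last output coefficient.

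Every selection has the form $S=CZ+DK$. The next lemma identifies this choice with a state feedback.

**Lemma 1.** *There is a controllable pair $(A,B)$, with $A\in\mathbb R^{N\times N}$ stable, such that*
$$zZ=AZ+BK,\qquad AA^\top+BB^\top=I.\tag{3}$$
*The function $\Psi(z):=(zI-A)^{-1}B$ has orthonormal rows in $L_2$, and $Z=\Psi K$. A selection $S=CZ+DK$ is admissible if and only if $D$ is invertible. In that case,*
$$zZ=A_SZ+B_SS,\qquad A_S:=A-BD^{-1}C,\quad B_S:=BD^{-1},\tag{4}$$
*and the eigenvalues of $A_S$ are the zeros of $\det F(z)$, where $S=FR_0$.*

*Proof.* See Appendix A.

Following [7], we call these eigenvalues the *non-minimal modes* of $S$. Their largest modulus is denoted by $\rho(S)$. Next, let
$$\gamma:=\min_{z\in\mathbb T}s_p(K(z)),\qquad\Upsilon:=\max_{z\in\mathbb T}\|K(z)\|.$$

**Lemma 2.** *For all $L\ge d$, $s_{\min}(\Gamma_L(R,K))\ge\gamma$. If the system is stabilizable, then $\gamma>0$, and $\gamma,\Upsilon\to1$ as $d\to\infty$.*

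*Proof.* See Appendix A.

Both lemmas adapt classical facts about orthogonal matrix polynomials [9] to annihilators with unequal row degrees.

## 4 Uncertainty quantification for arbitrary selections

### 4.1 A cutoff in the horizon

With exact data, the first block of $\Gamma_L$ sets the non-minimal modes to zero and nothing excites them. Noise couples them to the trajectory, with the following effect.

**Theorem 1.** *Let Assumption 1 hold with $w$ and $e$ fixed. Let $S$ be an admissible selection, put $\rho=\rho(S)$, and let $\widehat S=S+O(\varepsilon)$ be selections in $\widehat{\mathcal N}$.*

*(i) There is a constant $c$ such that, for all small $\varepsilon$ and all $L\ge d$,*
$$\vartheta_L\le c\,\varepsilon\sum_{j=0}^L\|A_S^j\|.$$

*(ii) Let $\rho>1$. There is a proper subspace $\mathcal E_S$ of the output noise sequences, depending only on $w$ and $S$, such that for $e\notin\mathcal E_S$,*
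$$\vartheta_L\to1\quad\text{whenever }\varepsilon\to0\text{ and }\varepsilon\rho^L\to\infty.$$

*In particular, if $\rho>1$, $e\notin\mathcal E_S$ and $L\sim\alpha\log(1/\varepsilon)/\log\rho$, then $\vartheta_L\to0$ for $0<\alpha<1$ and $\vartheta_L\to1$ for $\alpha>1$.*

*Proof.* See Appendix B.

Beyond the cutoff, some true trajectory is almost orthogonal to every predicted one. Reducing the noise by a constant factor moves the cutoff only by a constant number of samples. This holds for stable and unstable plants alike, and for every trajectory $w$ that satisfies the rank condition. The bound of [1, Sec. 4] is not contradicted, but it cannot be small in this regime.

### 4.2 Random bases

We model an unspecified orthonormal basis as a uniformly (Haar) distributed one. The following theorem is our main result.

**Theorem 2.** *Consider any system as in Section 2.2. Let $S$ consist of the first $p$ rows of a uniformly distributed orthonormal basis of $\mathcal N_d$. Then $S$ is almost surely admissible, and*
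$$\mathbb P\big(\rho(S)\le1\big)\le2^{-\lceil N/2\rceil}.\tag{5}$$
*For all $N,p\ge1$, the right-hand side is the supremum of the left-hand side over stable controllable systems with $p$ outputs and depths with $p(d-1)-n=N$.*

*Proof.* See Appendix C. Reflecting modes in $\mathbb T$ by all-pass factors, as in classical spectral factorization [14], groups the selections into families. Each family has at least $2^{\lceil N/2\rceil}$ members, exactly one of which is stable. The key step is a Jacobian inequality showing that no member is less likely than the stable one.

The four-tank study in [1] has $p=2$ and $n=4$. At its depths $d=4,8,12,16$, the bound (5) equals $1/2$, $1/32$, $1/512$ and $1/8192$.

The trivial system $y=0$ gives a statement of independent interest. A $p\times p$ matrix polynomial of degree $k$ with independent real standard Gaussian coefficients has all its zeros in the unit disk with probability at most $2^{-\lceil pk/2\rceil}$.

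**Corollary 1.** *Let Assumption 1 hold, and let the output components of $e$ have a joint density. Given the data, let $\widehat R$ be uniformly distributed, and let $\widehat S$ be its first $p$ rows. Then, for every $\alpha<1$,*
$$\liminf_{\varepsilon\to0}\ \mathbb P\Big(\liminf_{L\to\infty}\vartheta_L>\alpha\Big)\ge1-2^{-\lceil N/2\rceil}.$$

*Proof.* For small $\varepsilon$, realize $\widehat R$ as $Q(R\widehat\Pi R^\top)^{-1/2}R\widehat\Pi=QR+O(\varepsilon)$, where $Q$ is Haar orthogonal and independent of $e$. Let $S$ be the first $p$ rows of $QR$. Given $Q$ with $\rho(S)>1$, we have $e\notin\mathcal E_S$ almost surely. Apply Theorem 1(ii), Fatou's lemma and (5). ∎

One might hope that a large depth pushes the unstable modes towards $\mathbb T$ and so postpones the cutoff. The next result shows that the largest mode stays away from $\mathbb T$.

**Proposition 1.** *Fix a stabilizable system and let $S$ be as in Theorem 2. As $d\to\infty$, $\rho(S)$ converges in distribution to the largest modulus $\rho_\infty$ of a zero of*
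$$\det\sum_{j\ge0}G_jz^{-j},\qquad|z|>1,$$
*where the $G_j$ are independent real standard Gaussian $p\times p$ matrices. Almost surely such a zero exists, and $1<\rho_\infty<\infty$.*

*Proof.* See Appendix D.

The limit depends on the plant only through $p$. For scalar polynomials with independent coefficients, this convergence is due to Butez [15]. The complex analogue of the limiting function was studied by Krishnapur [16].

## 5 Robust row selection

The minimum-norm selection is obtained from any basis by one QR factorization.

**Algorithm 1** (offline row selection).

*Input:* An orthonormal basis $\widehat R$ of $\widehat{\mathcal N}$.

1. Factor $\widehat RE=Q\operatorname{col}(W,0)$, with $Q$ orthogonal and $W\in\mathbb R^{p\times p}$.
2. Replace $\widehat R$ by $Q^\top\widehat R$, and let $\widehat K$ be its first $p$ rows.

*Output:* The predictor $\widehat{\mathscr B}_L=\ker\Gamma_L(\widehat R,\widehat K)$.

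The size of the online problem is unchanged. Define $\widehat\gamma,\widehat\Upsilon$ from $\widehat K$ as $\gamma,\Upsilon$ were defined from $K$, and put
$$\zeta:=\varepsilon\sqrt{dpT},\qquad\delta:=s_r(\widetilde H),\qquad\eta:=\frac{\zeta}{\delta-\zeta},\qquad\tau:=s_p(\widehat RE).$$
All these numbers can be computed from the noisy data and the noise level.

**Theorem 3.** *Let Assumption 1 hold, and suppose that $\delta>\zeta$, $\tau>0$ and $\widehat\gamma>\sqrt{8d}\,\eta/\tau$. Then the predictor of Algorithm 1 satisfies*
$$\sup_{L\ge d}\vartheta_L\le\frac{\sqrt{1+\widehat\Upsilon^2}}{\widehat\gamma-\sqrt{8d}\,\eta/\tau}\;\eta.\tag{6}$$
*The three conditions hold for all sufficiently small $\varepsilon$.*

*Proof.* See Appendix E.

The number $\eta$ is the usual singular subspace bound for $\vartheta_d$, that is, for the error before any shifting. As $\varepsilon\to0$, the factor in front of it tends to $\sqrt{1+\Upsilon^2}/\gamma$, which tends to $\sqrt2$ as $d\to\infty$ by Lemma 2. In this limit, a guarantee for all horizons costs a factor $\sqrt2$ over the guarantee at depth $d$. The Hankel structure of the noise matters here: an unstructured estimate through (2) would cost a factor $\sqrt d$.

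## 6 A closed-loop example

Consider the delay $y_{t+1}=u_t$, with $d=3$, $y_0=0$ and offline input $u=(0,0,0,1,0,0,0)$. This input is persistently exciting of order $d+n$, as required in [1]. Write $e\in[-1,1]^7$ for the output noise direction.

With unit weights, an orthonormal predictor basis and set point zero, the robust scheme of [1, Sec. 5] reads
$$\begin{aligned}\min_{\bar w,\ v\in\widehat{\mathscr B}_L}\quad&\sum_{t=1}^{L-1}\|\bar w_t\|^2+\lambda_\beta\varepsilon^{\mu_\beta}\|v\|^2+\lambda_\sigma\varepsilon^{-\mu_\sigma}\|v-\bar w\|^2\\ \text{s.t.}\quad&\bar w_0=\text{latest measurement},\quad\bar w_{L-1}=0,\quad|\bar u_t|\le1\ \ (t\ge1).\end{aligned}\tag{7}$$
The input $\bar u_1$ is applied. The four tuning parameters are arbitrary positive constants with $\mu_\beta+\mu_\sigma<2$, and the online measurements are exact.

**Proposition 2.** *For every $e$ in a nonempty open subset of $[-1,1]^7$, there is a ball around the origin, independent of $\varepsilon$ and $L$, with the following properties.*

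*(i) Let $\widehat R$ consist of the fifth and sixth left singular vectors of $\widetilde H$, and shift its first row. For all small $\varepsilon>0$ and all $L\ge2\log(1/\varepsilon)$, the closed loop is linear on the ball and both poles have modulus greater than $3/2$. Every nonzero trajectory starting in the ball leaves it.*

*(ii) With Algorithm 1, the closed loop is linear on the ball for small $\varepsilon$. Both poles tend to zero as $\varepsilon\to0$, uniformly in $L\ge3$.*

*Proof.* See Appendix F.

For $e=(0,-2,1,0,0,0,16)/20$, the feedback in (i) converges to
$$u_t=-\tfrac85u_{t-1}-\tfrac{16}5y_{t-1},\tag{8}$$
although the noise-free optimal input is zero. For uniformly distributed offline noise, the probability of instability at these horizons therefore stays bounded away from zero as $\varepsilon\to0$. The stability theorem of [1] fixes the horizon before choosing the noise level. It cannot be made uniform in the horizon unless the selection is specified.

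## 7 Conclusions

The choice of shifted rows determines how far the eDDPC predictor can be trusted. Under small generic noise, an unstable non-minimal mode limits the horizon to $\log(1/\varepsilon)/\log\rho$. A uniformly random basis avoids such modes with probability at most $2^{-\lceil N/2\rceil}$. For small noise, one QR factorization gives an error bound valid for all horizons.

A particular numerical routine need not return a uniformly distributed basis, and its modes can be checked through (4). The failure probability of singular vector bases for general plants remains open.

## A Proofs of Lemmas 1 and 2

### A.1 Lemma 1

The rows of $zZ$ are orthonormal and lie in $\mathcal N_d$, which gives (3). Suppose that $xA=\lambda x$ with $x\ne0$ and $|\lambda|\ge1$. Then $\|x\|^2=|\lambda|^2\|x\|^2+\|xB\|^2$ forces $xB=0$. Hence $(z-\lambda)xZ=0$, which is impossible.

Thus $A$ is stable, $Z=\Psi K$, and $\sum_{j\ge0}A^jBB^\top(A^j)^\top=I$. The last identity gives controllability and the orthonormality of the rows of $\Psi$.

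Since $SE=DKE$, admissibility means that $D$ is invertible. Eliminating $K$ from (3) gives (4). The rows of $Z$ and $S$ are independent. So $\lambda$ is an eigenvalue of $A_S$ exactly when
$$(z-\lambda)\nu=bS\tag{9}$$
for some nonzero $\nu\in\mathcal N_{d-1}$ and some row $b\neq0$, with complex coefficients allowed. Because $\nu$ is a polynomial combination of the rows of $R_0$, such a $\nu$ exists exactly when $bF(\lambda)=0$. ∎

### A.2 Lemma 2

The singular values do not depend on the orthonormal basis $R$, so take $R=\operatorname{col}(Z,K)$. A combination of the rows of $\Gamma_L(R,K)$ has the form
$$aZ+\sum_{t=0}^{L-d}b_tz^tK=\Big(a\Psi+\sum_tb_tz^t\Big)K.$$
The function $\Psi$ contains only negative powers of $z$. Hence the bracket has squared $L_2$ norm $\|a\|^2+\sum_t\|b_t\|^2$, which proves the first claim.

Now let the system be stabilizable. The rows of $R_0$ lie in $\mathcal N_d$, so $R_0=(D_0+C_0\Psi)K$ for some $C_0,D_0$. Therefore $K$ has rank $p$ on $\mathbb T$, and $\gamma>0$.

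For the limit we use the following result [17]. If a positive definite banded matrix has spectrum in $[a_1,a_2]$ with $a_1>0$, then the $(i,j)$ entry of its inverse has modulus at most $c\theta^{|i-j|}$. Here $c$ and $\theta<1$ depend only on $a_1,a_2$ and the bandwidth.

This applies, uniformly in $d$, to the Gram matrix of the basis $\{z^jr_i\}$ of $\mathcal N_d$, ordered by $j$. Indeed, its spectrum lies between the extreme squared singular values of $R_0$ on $\mathbb T$. The rows of $K$ are orthogonal to all basis elements except those with $j=d-1-\ell_i$. Consequently
$$K=\sum_jF_jz^jR_0,\qquad\|F_j\|=O(\theta^{d-j}).$$
For $1\le k<d$, split
$$z^{-k}K=\sum_{j\ge k}F_jz^{j-k}R_0+\sum_{j<k}F_jz^{j-k}R_0.\tag{10}$$
The first sum has rows in $\mathcal N_{d-1}$ and is orthogonal to $K$. The second has $L_2$ norm $O(\theta^{d-k})$ and contains only powers below $\ell$, where the coefficients of $K$ are $O(\theta^d)$.

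Thus every nonconstant Fourier coefficient of $KK^*$ is $O(\theta^d)$. There are fewer than $2d$ of them, so $KK^*\to I$ uniformly on $\mathbb T$. ∎

## B Proof of Theorem 1

### B.1 The upper bound

Iterating (4) and using $K=D^{-1}(S-CZ)$ gives
$$z^tK=D^{-1}z^tS-D^{-1}C\Big(A_S^tZ+\sum_{j<t}A_S^{t-1-j}B_Sz^jS\Big).$$
Also, $Z=(ZR^\top)R$ and $S=(SR^\top)R$. By Young's convolution inequality, $\Gamma_L(R,K)=M_L\Gamma_L(R,S)$ with $\|M_L\|\le c'\sum_{j=0}^L\|A_S^j\|$. Lemma 2 then gives $s_{\min}(\Gamma_L(R,S))\ge\gamma/\|M_L\|$.

By (G2), choose $R$ with $\|\widehat R-R\|=O(\varepsilon)$. By (2), $\|\Gamma_L(R,S)v\|=O(\varepsilon)$ for unit vectors $v\in\widehat{\mathscr B}_L$, uniformly in $L$. For small $\varepsilon$, $\widehat S$ is admissible, so (G1) and (G3) prove (i).

### B.2 A spurious constraint

Take $\lambda,\nu,b$ as in (9), with $|\lambda|=\rho>1$, and put $\widehat\nu=\nu\widehat\Pi$. The complex row
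$$\phi:=\frac1\varepsilon\Big(\widehat\nu+\sum_{t=0}^{L-d}\lambda^{-t-1}z^tb\widehat S\Big)$$
annihilates $\widehat{\mathscr B}_L$. By (9), the corresponding noise-free sum telescopes, so
$$\phi=\frac{\widehat\nu-\nu}\varepsilon+\sum_{t=0}^{L-d}\lambda^{-t-1}z^tb\,\frac{\widehat S-S}\varepsilon+\frac{(z/\lambda)^{L-d+1}\nu}\varepsilon.\tag{11}$$

Consider any sequence with $\varepsilon\to0$ and $\varepsilon\rho^L\to\infty$. Pass to a subsequence along which the two difference quotients converge, to $\nu'$ and $S'$. Then, in $l^2$,
$$\phi\to\phi_\infty:=\nu'+\sum_{t\ge0}\lambda^{-t-1}z^tbS'.$$

Let $\widehat V$ contain the $r$ leading right singular vectors of $\widetilde H$. Every matrix $X$ with rows in $\widehat{\mathcal N}$ satisfies $X\widetilde H\widehat V=0$, that is,
$$XH\widehat V=-\varepsilon X\mathscr H_d(e)\widehat V.\tag{12}$$
Since $\nu H=0$ and $\widehat V\widehat V^\top\to H^\dagger H$, it follows that $\nu'x=-\nu\mathscr H_d(e)H^\dagger x$ for $x\in\mathscr B|_d$. The same formula relates $S'$ to $S$.

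For $v\in\mathscr B_2$, put $g_t=H^\dagger v_{[t,t+d-1]}$ and regard this vector as a scalar polynomial. The Hankel structure gives $\nu\mathscr H_d(e)g=(g\nu)e$, where $g\nu$ is the product of polynomials. Using (9), we obtain
$$\phi_\infty v=-(h_v\nu)e,\qquad h_v:=g_0+(z-\lambda)\sum_{t\ge0}\lambda^{-t-1}g_t.\tag{13}$$
The right-hand side does not depend on the subsequence.

### B.3 The constraint is nontrivial

Let $\mathcal E_S$ be the subspace of output noise sequences $e$ for which (13) vanishes for all $v\in\mathscr B_2$. We show that it is proper.

Choose a nonzero polynomial $g$ of least degree in $\operatorname{im}H^\dagger$. Its degree is also least in the complex span of this space. By stabilizability, there is $v\in\mathscr B_2$ with $v_{[0,d-1]}=Hg$, so that $g_0=g$. If $h_v$ were zero, then $g/(z-\lambda)$ would lie in the same complex span and have smaller degree. Hence $h_v\ne0$.

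The inputs are free, so the output part of $\nu$ is nonzero. The output part of $h_v\nu$ is then nonzero too, and $\mathcal E_S$ is proper.

### B.4 The angle

Let $\mathcal M$ be the set of $\psi\in l^2$ whose distance to the complex row space of $\Gamma_L(\widehat R,\widehat S)$ tends to zero along the subsequence. This is a closed subspace, invariant under conjugation. It contains $\mathcal N_d$ and the rows of every $z^tS$, hence every $\mathcal N_k$, hence $\mathscr B_2^\perp$. It also contains $\phi_\infty$.

If $e\notin\mathcal E_S$, then $\phi_\infty\notin\mathscr B_2^\perp$. So $\mathcal M$ contains a real unit vector $v\in\mathscr B_2$. Its truncation $v_{[0,L-1]}\in\mathscr B|_L$ has norm tending to one, and its distance to $\widehat{\mathscr B}_L^\perp$ tends to zero. Thus $\vartheta_L\to1$ along the subsequence. Every sequence has such a subsequence, which proves (ii).

The last claim of the theorem follows from (i), (ii) and $\sum_{j\le L}\|A_S^j\|=O(L^N\rho^L)$. ∎

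## C Proof of Theorem 2

The matrix $A_S$ depends only on the row space of $[C\ D]$, which is uniformly distributed. We may therefore give $C$ and $D$ independent standard Gaussian entries. Then $D$ is almost surely invertible.

Let $\mathcal V$ be the real vector space of functions $G=D+C\Psi$. By Lemma 1, $\|G\|_{L_2}^2=\|C\|_F^2+\|D\|_F^2$. So the Gaussian density on $\mathcal V$ depends only on $\|G\|_{L_2}$.

Write $A_G,B_G$ for the matrices in (4). The identity $(zI-A_G)\Psi=B_GG$ and the Schur complement formula give
$$\Psi G^{-1}=(zI-A_G)^{-1}B_G,\qquad\det G=\det D\,\frac{\det(zI-A_G)}{\det(zI-A)}.\tag{14}$$

Let $\Omega$ be the open set of $G$ for which $D$ is invertible and $A_G$ is stable with distinct nonzero eigenvalues. By pole placement, $\det A_G$, the discriminant of $A_G$ and $\det(I-A_G\otimes A_G)$ are nonzero rational functions of $(C,D)$. Hence $\mathbb P(\rho(S)\le1)=\mathbb P(\Omega)$.

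### C.1 Reflecting modes

Let $G\in\Omega$, and let $\Lambda$ be a set of eigenvalues of $A_G$ closed under conjugation. Choose a real matrix $U$ of full row rank with $UA_G=aU$, where $a$ has spectrum $\Lambda$, and put $b=UB_G$. The pair $(a,b)$ is stable and controllable. After multiplying $U$ by the inverse square root of its Gramian, we have $aa^\top+bb^\top=I$.

Complete $[a\ b]$ by rows $[c_0\ d_0]$ to an orthogonal matrix. Its transfer function $\Theta_0=d_0+c_0(zI-a)^{-1}b$ is unitary on $\mathbb T$, and
$$\det\Theta_0=\pm\prod_{\lambda\in\Lambda}\frac{1-\lambda z}{z-\lambda}.$$
Define
$$\Theta:=\Theta_0(1)^\top\Theta_0,\qquad\Phi_\Lambda(G):=\Theta G,$$
with $\Theta=I$ if $\Lambda$ is empty. The remaining freedom in $U$ and in the completion consists of orthogonal factors, which do not change $\Theta$. This construction has four properties.

**(a)** By (14), $\Theta_0G=d_0G+c_0U\Psi$. Hence $G':=\Phi_\Lambda(G)$ lies in $\mathcal V$. Moreover, $G'^*G'=G^*G$ on $\mathbb T$, so $G$ and $G'$ have the same Gaussian density.

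**(b)** By the determinant formulas, $G'(\infty)$ is invertible. The spectrum of $A_{G'}$ is that of $A_G$ with each $\lambda\in\Lambda$ replaced by $1/\lambda$.

**(c)** The eigenvalues are simple, so $\Lambda$ and the choices above can be continued smoothly near $G$. Thus $\Phi_\Lambda$ is locally smooth. Replacing $G$ by $QG$, with $Q$ constant and orthogonal, replaces $\Theta$ by $Q\Theta Q^\top$. Hence $\Phi_\Lambda(QG)=Q\Phi_\Lambda(G)$.

**(d)** The map $(G,\Lambda)\mapsto\Phi_\Lambda(G)$ is injective. Indeed, suppose that $\Theta_1G_1=\Theta_2G_2$. Then $G_2G_1^{-1}$ is unitary on $\mathbb T$, and both it and its inverse contain only nonpositive powers of $z$. Its inverse is its adjoint, so it is constant. Evaluation at $z=1$ gives $G_1=G_2$, and (b) then determines $\Lambda$.

### C.2 Reflection does not decrease volume

We claim that
$$|\det\mathrm d\Phi_\Lambda(G)|\ge1.\tag{15}$$

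The determinant of an endomorphism does not depend on the inner product. We equip $\mathcal V$ with the Euclidean norm
$$|X|:=\|XG^{-1}\|_{L_2}=\|XG'^{-1}\|_{L_2},$$
where equality holds because $\Theta$ is unitary. The maps $X\mapsto XG^{-1}$ and $X\mapsto XG'^{-1}$ are then isometries onto
$$\mathcal Y:=\mathcal VG^{-1},\qquad\mathcal Y':=\mathcal VG'^{-1}.$$
It suffices to show that the map
$$\mathcal J:\mathcal Y\to\mathcal Y',\qquad Y\mapsto Y':=\mathrm d\Phi_\Lambda(G)[YG]\,G'^{-1},$$
has determinant of modulus at least one in orthonormal bases.

Differentiating $G'^*G'=G^*G$ gives $\Theta^*(Y'+Y'^*)\Theta=Y+Y^*$. Thus $\mathcal J$ preserves the quadratic form
$$\mathcal Q(Y):=\|Y+Y^*\|_{L_2}^2.$$
Let $\mathfrak o$ be the space of constant skew-symmetric matrices. By (c), $\mathcal J$ is the identity on $\mathfrak o$, and adding an element of $\mathfrak o$ does not change $\mathcal Q$. Let $M$ and $M'$ be the matrices of $\mathcal Q$ in orthonormal bases of $\mathcal Y\ominus\mathfrak o$ and $\mathcal Y'\ominus\mathfrak o$. Passing to the quotients by $\mathfrak o$ gives
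$$(\det\mathcal J)^2\det M'=\det M.\tag{16}$$

By (14), $\mathcal Y'$ consists of all functions $D_1+C_1(zI-A_{G'})^{-1}B_{G'}$. Splitting $A_{G'}$ into its stable and unstable parts gives an orthogonal decomposition
$$\mathcal Y'=\mathbb R^{p\times p}\oplus\mathcal Y'_-\oplus\mathcal Y'_+.$$
Here the elements of $\mathcal Y'_-$ contain only negative powers of $z$, and those of $\mathcal Y'_+$ only positive powers. The two dimensions add up to $pN$.

On symmetric constants, $\mathcal Q(Y)=4\|Y\|_{L_2}^2$. On each of $\mathcal Y'_-$ and $\mathcal Y'_+$, the functions $Y$ and $Y^*$ are orthogonal, so $\mathcal Q(Y)=2\|Y\|_{L_2}^2$. Hadamard's inequality for positive semidefinite matrices yields
$$\det M'\le4^{p(p+1)/2}\,2^{pN}.$$

The same decomposition of $\mathcal Y$ has no positive part, because $A_G$ is stable. Hence $M$ is diagonal in an adapted basis, and $\det M=4^{p(p+1)/2}2^{pN}$. Together with (16), this proves (15).

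### C.3 Counting

Partition $\Omega$ into countably many Borel sets $\Omega_i$, each contained in a neighborhood on which the eigenvalues are labeled smoothly. The spectrum has at least $\lceil N/2\rceil$ conjugacy classes. So each $\Omega_i$ carries at least $2^{\lceil N/2\rceil}$ maps $\Phi_\Lambda$.

By (a), (15) and the change of variables formula, $\mathbb P(\Phi_\Lambda(\Omega_i))\ge\mathbb P(\Omega_i)$. By (d), all these images are disjoint. Summing gives $1\ge2^{\lceil N/2\rceil}\mathbb P(\Omega)$, which is (5).

### C.4 Sharpness

First let $p=1$. For $J\ge1$, consider the stable controllable system
$$y_t=\sum_{j=0}^J(-1)^ju_{t-jN},\qquad n=JN,\quad d=n+N+1.$$
Let $R_0$ be the row given by this equation. Then $\mathcal N_d=\{fR_0:\deg f\le N\}$, and
$$\|fR_0\|_{L_2}^2=(J+2)\sum_kf_k^2-2Jf_0f_N.$$
A standard Gaussian element of $\mathcal N_d$ therefore has
$$f=\frac\xi2(1+z^N)+\frac{\xi_0(1-z^N)}{2\sqrt{J+1}}+\frac1{\sqrt{J+2}}\sum_{k=1}^{N-1}\xi_kz^k,$$
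with independent standard Gaussian $\xi,\xi_0,\dots,\xi_{N-1}$.

As $J\to\infty$, the zero of $f$ near a solution $\omega$ of $\omega^N=-1$ is
$$\omega\Big(1+\frac{2h(\omega)}{N\xi\sqrt J}+O(J^{-1})\Big),\qquad h(\omega):=\sum_{k=0}^{N-1}\xi_k\omega^k.$$
Almost surely, it eventually lies inside $\mathbb T$ exactly when $\operatorname{Re}h(\omega)/\xi<0$.

There are $\lceil N/2\rceil$ conjugacy classes of such $\omega$. For $\omega,\omega'$ in different classes, $\omega\omega'$ and $\omega\overline{\omega'}$ are $N$th roots of unity different from one. Hence $\operatorname{Re}h(\omega)$ and $\operatorname{Re}h(\omega')$ are uncorrelated. The $\lceil N/2\rceil$ signs are thus independent and fair, and the probability of stability tends to $2^{-\lceil N/2\rceil}$.

For $p>1$, add $p-1$ decoupled channels, each a delay of $d-1$ samples. This leaves $N$ unchanged. In $S=FR_0$, the first column of $F$ consists of independent copies of $f$, and the other columns are constant. Given those columns, $\det F$ is distributed as a nonzero multiple of $f$. By Lemma 1, the probability of stability is unchanged. ∎

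## D Proof of Proposition 1

Use the Gaussian function $G$ of Appendix C. Its rows are independent. The covariance of each row is the orthogonal projector onto the span of the rows of $I$ and $\Psi$, within the space of square-summable row series in nonpositive powers of $z$.

Fix $k\ge1$. By (10), there are matrices $M_d$ with $\|z^{-k}K-M_dZ\|_{L_2}\to0$. Since $Z=\Psi K$ and $\gamma\to1$, we get $\|z^{-k}I-M_d\Psi\|_{L_2}\to0$. The projectors therefore converge strongly to the identity.

So any finite set of coefficients of $G$ converges in distribution to independent standard Gaussians. All scalar coefficients have variance at most one, which controls the tails of the series. Hence $\det G(1/x)$ converges in distribution, locally uniformly in the unit disk, to
$$f(x):=\det\sum_{j\ge0}G_jx^j.$$
Almost surely $f(0)\ne0$. By (14) and Hurwitz's theorem, it remains to show that $f$ almost surely has a zero in the disk.

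Put $X=\sqrt{1-|x|^2}\sum_jG_jx^j$. Up to a scalar phase, $X=\alpha X_1+i\beta X_2$, where $X_1,X_2$ are independent real standard Gaussian matrices, $\alpha^2+\beta^2=1$ and $\alpha\ge1/\sqrt2$. For a standard Gaussian $\xi$ and any $c\in\mathbb C$, we have $\mathbb E\log|\xi+c|\ge\mathbb E\log|\xi|$. Applying this successively to the diagonal entries of $X_1$ gives
$$\mathbb E\log|\det X|\ge p\big(\log\alpha+\mathbb E\log|\xi|\big).$$
Also, $\mathbb E|\det X|^2=p!$. Thus $\mathbb E\big|\log|\det X|\big|$ is bounded uniformly in $x$.

The mean of $\log|f|$ over $|x|=s$ consequently equals $-\frac p2\log(1-s^2)$ plus a term bounded in $L_1(\mathbb P)$. It tends to infinity in probability as $s\to1$. On the event that $f$ has no zero, this mean is the finite constant $\log|f(0)|$. That event therefore has probability zero. ∎

## E Proof of Theorem 3

Put $\Delta=\varepsilon\mathscr H_d(e)$. Then $\|\Delta\|\le\sqrt d\,\varepsilon\|e\|\le\zeta$. The columns of $\widehat K\Delta$ are samples of the noise filtered by $\widehat K$. By Parseval's identity,
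$$\|\widehat K\Delta\|\le\|\widehat K\Delta\|_F\le\widehat\Upsilon\varepsilon\|e\|\le\widehat\Upsilon\zeta/\sqrt d.$$

With $\widehat V$ as in (12), $s_r(H\widehat V)\ge\delta-\zeta>0$. So every $x\in\mathscr B|_d$ equals $H\widehat Vg$ for some $g$ with $\|g\|\le\|x\|/(\delta-\zeta)$. By (12),
$$\|\widehat Rx\|\le\eta\|x\|,\qquad\|\widehat Kx\|\le\frac{\widehat\Upsilon\eta}{\sqrt d}\|x\|.$$
The first inequality gives $\|\widehat\Pi-\Pi\|\le\eta$. Summing over the windows of $v\in\mathscr B|_L$ gives
$$\|\Gamma_L(\widehat R,\widehat K)v\|\le\eta\sqrt{1+\widehat\Upsilon^2}\,\|v\|.\tag{17}$$

Next, $\widehat K=W^{-\top}E^\top\widehat\Pi$ and $\|W^{-1}\|=1/\tau\ge1$. The rows of $W^{-\top}E^\top\Pi$ lie in the row space of $K$. Hence the gap between the row spaces of $\widehat K$ and $K$ is at most $\eta/\tau$. By (G2), the bases $R$ and $K$ can be chosen so that
$$\|\widehat R-R\|\le\sqrt2\,\eta/\tau,\qquad\|\widehat K-K\|\le\sqrt2\,\eta/\tau.$$
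This choice does not affect $\gamma$.

On $\mathbb T$ we have $\|\widehat K(z)-K(z)\|\le\sqrt d\,\|\widehat K-K\|$, so $\gamma\ge\widehat\gamma-\sqrt{2d}\,\eta/\tau$. By Lemma 2 and (2),
$$s_{\min}(\Gamma_L(\widehat R,\widehat K))\ge\gamma-\sqrt{2d}\,\eta/\tau\ge\widehat\gamma-\sqrt{8d}\,\eta/\tau.$$
Combining this with (17), (G1) and (G3) proves (6).

Finally, as $\varepsilon\to0$, we have $\delta\to s_r(H)>0$, $\eta\to0$, $\tau\to s_p(RE)>0$ and $\widehat\gamma\to\gamma>0$. So the three conditions hold for small $\varepsilon$. ∎

## F Proof of Proposition 2

### F.1 The spurious constraint

Let $e$ be close to $e^\circ=(0,-2,1,0,0,0,16)/20$. The space $\mathcal N_3$ has the orthogonal basis $\nu,z\nu$, where $\nu=[-1\ \ z]$.

The matrix $\widetilde H$ has size $6\times5$, and its first column is $\varepsilon(0,e_0,0,e_1,0,e_2)^\top$. The sixth left singular vector is orthogonal to this column. So the projection of the column onto $\widehat{\mathcal N}$ is a multiple of the fifth. With a suitable sign, $\widehat S$ is therefore analytic in $\varepsilon$, with limit
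$$S\propto e_1\nu+e_2z\nu\propto(z-\lambda)\nu,\qquad\lambda=-e_1/e_2.$$
For $e$ near $e^\circ$, $\lambda$ is near $2$. Since $2\log2>1$, the condition $L\ge2\log(1/\varepsilon)$ implies $\varepsilon\lambda^L\to\infty$.

Parametrize $v\in\mathscr B_2$ by its inputs $u_t$ and by $u_{-1}:=y_0$. The first column of $H$ is zero and the other four are orthogonal. In the notation of (13), this gives
$$g_t=u_{t+2}z+u_{t+1}z^2+u_tz^3+u_{t-1}z^4.$$
We have $h_v=\sum_t\lambda^{-t-1}(zg_t-g_{t+1})$ and $zg_t-g_{t+1}=u_{t-1}z^5-u_{t+3}z$. Therefore
$$-\phi_\infty v=\sum_{t\ge0}\lambda^{-t-1}(e_6u_{t-1}-e_2u_{t+3})=:\sum_{j\ge-1}\varphi_ju_j.$$
At $e^\circ$, the sequence $(\varphi_{-1},\varphi_0,\dots)$ is proportional to $(8,4,2,1,0,0,\dots)$.

Consider the limit problem of minimizing
$$\sum_{t\ge1}\|v_t\|^2=u_0^2+2\sum_{t\ge1}u_t^2$$
over $v\in\mathscr B_2$, with $v_0$ given and $\phi_\infty v=0$. Its unique minimizer $v^\star$, with cost $J^\star$, has
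$$u_t^\star=-\varphi_t\,\frac{\varphi_{-1}y_0+\varphi_0u_0}{\sum_{j\ge1}\varphi_j^2}=O(\lambda^{-t}),\qquad t\ge1.$$
At $e^\circ$, the first input is (8). The closed-loop poles are the zeros of $z^2+\frac85z+\frac{16}5$, and both have modulus $4/\sqrt5>3/2$. By continuity, their moduli exceed $3/2$ for all $e$ near $e^\circ$.

### F.2 Convergence of the controller

Omit the input constraint from (7) for now. Take any sequence with $\varepsilon\to0$ and $L\ge2\log(1/\varepsilon)$.

The rows $\phi$ and $z^t\widehat S$, $0\le t\le L-3$, span the row space of $\Gamma_L(\widehat R,\widehat S)$. The smallest singular value of the matrix they form is eventually bounded away from zero. Indeed, $\|S(z)\|$ is bounded below on $\mathbb T$, and $\phi_\infty$ has positive distance from $\mathscr B_2^\perp$, which contains all $z^tS$. This gives a uniform bound for the rows $\phi_\infty,z^tS$, and the perturbation tends to zero in norm.

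This matrix maps $v^\star_{[0,L-1]}$ to a vector of norm $O(\varepsilon)$. For the rows $z^t\widehat S$, this follows from (2). For $\phi$, the last term of (11) annihilates $\mathscr B|_L$. By analyticity, the other terms give $\phi_\infty v^\star+O(\varepsilon)+O(\lambda^{-L})=O(\varepsilon)$. By (G3), $v^\star_{[0,L-1]}$ is within $O(\varepsilon)$ of $\widehat{\mathscr B}_L$.

Use its projection onto $\widehat{\mathscr B}_L$ as a candidate for $v$. For $\bar w$, use $v^\star_{[0,L-1]}$ with the last sample set to zero. The optimal cost of (7) is then at most
$$J^\star+O(\varepsilon^{\mu_\beta})+O(\varepsilon^{2-\mu_\sigma})=J^\star+o(1).$$

The optimizers are therefore bounded in $l^2$ and satisfy $\|v-\bar w\|\to0$. Every weak limit point is annihilated by the space $\mathcal M$ of Appendix B.4. So it is feasible for the limit problem and has cost at most $J^\star$, which forces it to equal $v^\star$. In particular, $\bar u_1\to u_1^\star$.

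The unconstrained optimizer is linear in $\bar w_0$, with uniformly bounded norm. Hence the input constraint is inactive on a fixed ball. This proves (i).

For (ii), Theorem 3 gives $\vartheta_L=O(\varepsilon)$ uniformly in $L\ge3$. The trajectory with zero future inputs shows that the optimal cost is at most $u_0^2+o(1)$. The optimizer is therefore bounded and within $o(1)$ of $\mathscr B|_L$. Thus $\bar y_1\to u_0$, and the cost bound forces $\bar u_1\to0$. The input constraint is again inactive on a fixed ball, and the feedback gain and both poles tend to zero uniformly in $L$. ∎
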